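# Linear approximation of perceptrons: a short proof of the lower bound for half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Kůrková and Sanguineti on the Kolmogorov width of the set of characteristic functions of half-spaces of the $d$-dimensional cube. A square wave of low frequency jumps at most once on the cube, so it already belongs to this set. Its mean squared distance from a linear subspace can be read off from its Fourier coefficients. The argument needs no convex hulls or variation norms. It yields the complete statement of the theorem, with a stronger bound that has the optimal order in the dimension of the subspace.

**Keywords**

linear approximation, Kolmogorov width, curse of dimensionality, half-spaces, square waves, perceptron networks

## 1 Introduction

A linear method of approximation fixes its basis functions in advance, whereas a neural network adjusts them to the target. Barron [2] showed that this freedom matters in high dimension. He exhibited sets of functions of $d$ variables that networks with $n$ sigmoidal units approximate at the rate $n^{-1/2}$, although every $n$-dimensional subspace leaves an error of order at least $d^{-1}n^{-1/d}$.

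Kůrková and Sanguineti [5, Theorem 5.6] (see also [6]) found the same obstacle for single perceptrons. Their main theorem concerns the set $H_d$ of characteristic functions of half-spaces in $\mathcal L_2([0,1]^d)$. It states that for all positive integers $d,n$

$$d_n(H_d)\ \ge\ d_{m_n}(H_d)\ \ge\ \frac{1}{4d\sqrt[d]{m_n}}, \tag{1.1}$$

where $d_n$ is the Kolmogorov width and $m_n$ is the least $d$-th power of a positive integer with $m_n\ge 2n$.

Their argument combines Barron's estimate for orthonormal sets (see Hsu [3] for a recent account) with an embedding of scaled cosine waves into the closed convex hull of $\pm H_d$. Siegel and Xu [8] constructed nearly orthogonal families in this hull and reached the optimal order $n^{-1/(2d)}$, with constants depending on $d$. For inputs on a sphere, Wu and Long [9] obtained corresponding bounds from eigenvalue estimates based on spherical harmonics.

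In this paper, we prove (1.1) without building any function out of half-spaces. We observe that slow square waves are themselves elements of $H_d$, and we average their approximation errors over the bias and the input weights. The only results used without proof are Bessel's inequality and the identities of Parseval and Plancherel.

Several ingredients have antecedents. Bounding a width by a mean squared error goes back to Ismagilov [4] and is the starting point of [9]. Shamir [7] showed that periodic plane waves with large random weights correlate weakly with any fixed function. Yehudai and Shamir [10] transferred this to single neurons by writing such a wave as a combination of many neurons. In one variable, Arbes, Greif and Urban [1] studied the widths of shifted jumps through periodic extension and Fourier series. The contribution here is to apply the averaging to multivariable waves so slow that no transfer is needed.

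Section 2 fixes the notation. Section 3 estimates the mean error for periodic plane waves, and Section 4 applies this estimate to Heaviside and sigmoidal perceptrons. Section 5 compares the proof with the earlier ones.

## 2 Preliminaries

### 2.1 Worst-case errors

We work in the real space $\mathcal L_2([0,1]^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Functions that agree almost everywhere are identified. The distance of $f$ from a subspace $X$ is written $\|f-X\|$. If $u_1,\dots,u_m$ is an orthonormal basis of $X$, then

$$\|f-X\|^2=\|f\|^2-\sum_{j=1}^m\langle f,u_j\rangle^2. \tag{2.1}$$

The *Kolmogorov $n$-width* of a set $Y$ is

$$d_n(Y)=\inf_{\dim X=n}\ \sup_{f\in Y}\|f-X\|.$$

It is nonincreasing in $n$, since enlarging a subspace cannot increase a distance from it.

### 2.2 Perceptrons

For an *activation function* $\psi:\mathbb R\to\mathbb R$, put

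$$\psi_{\mathbf v,b}(\mathbf x)=\psi(\mathbf v\cdot\mathbf x+b),\quad \mathbf x\in[0,1]^d,\qquad P_d(\psi)=\{\psi_{\mathbf v,b};\ \mathbf v\in\mathbb R^d,\ b\in\mathbb R\}.$$

The *Heaviside function* $\vartheta$ is the characteristic function of $[0,\infty)$, and $H_d=P_d(\vartheta)$. In particular, $H_d$ contains the constants $0$ and $1$. A Borel function $\sigma:\mathbb R\to[0,1]$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

When $\psi$ has period $1$, its Fourier coefficients are $c_k=\int_0^1\psi(t)e^{-2\pi ikt}\,dt$, $k\in\mathbb Z$. The *square wave* $w$ has period $1$ and equals $1$ on $[0,\frac12)$ and $0$ on $[\frac12,1)$. Its coefficients for odd $k$ are

$$c_k=\int_0^{1/2}e^{-2\pi ikt}\,dt=\frac1{\pi ik}. \tag{2.2}$$

## 3 Mean error in linear approximation of periodic plane waves

As $\mathbf v$ runs through a cube $V$, the frequency $k\mathbf v$ of the $k$-th harmonic of $\psi_{\mathbf v,b}$ runs through a cube of volume $|k|^d\operatorname{vol}V$. The next proposition shows that a subspace misses most of this harmonic when its dimension is small compared with that volume. We write $t_+=\max(t,0)$.

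**Proposition 3.1** *Let $\psi$ be a bounded Borel function of period $1$ with Fourier coefficients $c_k$, let $V\subset\mathbb R^d$ be a cube, and let $X$ be an $m$-dimensional subspace of $\mathcal L_2([0,1]^d)$. Then*

$$\frac1{\operatorname{vol}V}\int_V\int_0^1\|\psi_{\mathbf v,b}-X\|^2\,db\,d\mathbf v\ \ge\ \sum_{k\ne0}|c_k|^2\left(1-\frac{m}{|k|^d\operatorname{vol}V}\right)_+ .$$

**Proof.** Choose an orthonormal basis $u_1,\dots,u_m$ of $X$, and for $\omega\in\mathbb R^d$ set

$$\hat u_j(\omega)=\int_{[0,1]^d}u_j(\mathbf x)e^{2\pi i\omega\cdot\mathbf x}\,d\mathbf x,\qquad p(\omega)=\sum_{j=1}^m|\hat u_j(\omega)|^2 .$$

Bessel's inequality gives $p\le1$, and Plancherel's identity gives $\int_{\mathbb R^d}p=m$.

Fix $\mathbf v$. Integrating first in $b$, we see that the $k$-th Fourier coefficient of $b\mapsto\langle\psi_{\mathbf v,b},u_j\rangle$ is $c_k\hat u_j(k\mathbf v)$, and that $\int_0^1\|\psi_{\mathbf v,b}\|^2db=\int_0^1\psi^2$. Hence, by (2.1) and Parseval's identity,

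$$\int_0^1\|\psi_{\mathbf v,b}-X\|^2\,db=\sum_{k\in\mathbb Z}|c_k|^2\bigl(1-p(k\mathbf v)\bigr).$$

Now average over $\mathbf v\in V$. Every term is nonnegative, and for $k\neq0$ we have $\int_Vp(k\mathbf v)\,d\mathbf v\le|k|^{-d}\int_{\mathbb R^d}p=m|k|^{-d}$. ∎

## 4 Kolmogorov width of sets of perceptron functions

### 4.1 Lower bounds for Heaviside perceptrons

From now on $V=[-\frac1{2d},\frac1{2d}]^d$, so that $\operatorname{vol}V=d^{-d}$.

**Lemma 4.1** *If $\mathbf v\in V$ and $b\in\mathbb R$, then $w_{\mathbf v,b}\in H_d$.*

**Proof.** The values of $\mathbf v\cdot\mathbf x+b$ on $[0,1]^d$ fill an interval of length $\sum_i|v_i|\le\frac12$. Its interior contains at most one jump point $t_0$ of $w$. So $w_{\mathbf v,b}$ agrees almost everywhere with one of the functions $0$, $1$, $\vartheta\bigl(\pm(\mathbf v\cdot\mathbf x+b-t_0)\bigr)$. ∎

The following theorem contains (1.1). It also contains [5, Corollary 5.7], which asserts that a single half-space realizes the bound.

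**Theorem 4.2** *Let $d,n$ be positive integers, let $r$ be the least positive integer with $r^d\ge2n$, and let $m_n=r^d$. For every subspace $X$ of $\mathcal L_2([0,1]^d)$ with $\dim X\le m_n$ there is $\chi\in H_d$ such that $\|\chi-X\|>1/\sqrt{27dr}$. Consequently,*

$$d_n(H_d)\ \ge\ d_{m_n}(H_d)\ \ge\ \frac1{\sqrt{27\,d\sqrt[d]{m_n}}}\ \ge\ \frac1{4d\sqrt[d]{m_n}} .$$

*In particular, $d_n(H_d)\ge\frac1{4d\sqrt[d]{2n}}$ whenever $2n$ is a $d$-th power.*

**Proof.** Put $a=dr$. Since $r^d\ge2$, we have $a\ge2$. Apply Proposition 3.1 to $w$, keeping only the odd $k$ with $|k|\ge2a-1$. For these $k$,

$$\frac{\dim X}{|k|^d\operatorname{vol}V}\le\left(\frac a{|k|}\right)^d\le\frac a{|k|}.$$

So by (2.2), the mean of $\|w_{\mathbf v,b}-X\|^2$ over $V\times[0,1]$ is at least

$$\frac2{\pi^2}\sum_{\substack{k\ge2a-1\\ k\text{ odd}}}\left(\frac1{k^2}-\frac a{k^3}\right)\ \ge\ \frac1{\pi^2}\int_{2a}^\infty\left(\frac1{t^2}-\frac a{t^3}\right)dt\ =\ \frac3{8\pi^2a}\ >\ \frac1{27a}.$$

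The comparison with the integral is valid because the integrand is positive and decreasing for $t\ge\frac32a$, and $2a-1\ge\frac32a$.

Thus some $\chi=w_{\mathbf v,b}$ with $\mathbf v\in V$ satisfies $\|\chi-X\|^2>\frac1{27a}$, and $\chi\in H_d$ by Lemma 4.1. The bounds on the widths follow, since $n\le m_n$ and $27a\le16a^2$. ∎

### 4.2 Extension to sigmoidal perceptrons

Steep sigmoidals approach the Heaviside function, so we also recover [5, Corollary 5.8].

**Corollary 4.3** *For every sigmoidal $\sigma$ and all positive integers $d,n$,*

$$d_n(P_d(\sigma))\ \ge\ d_{m_n}(P_d(\sigma))\ \ge\ \frac1{\sqrt{27\,d\sqrt[d]{m_n}}}\ \ge\ \frac1{4d\sqrt[d]{m_n}} .$$

**Proof.** Each element of $H_d$ can be written as $\vartheta_{\mathbf v,b}$ with $(\mathbf v,b)\ne(\mathbf 0,0)$. As $\lambda\to\infty$, the functions $\sigma_{\lambda\mathbf v,\lambda b}$ tend to it almost everywhere, and hence in norm by dominated convergence. The distance from a subspace is continuous, so $d_{m_n}(P_d(\sigma))\ge d_{m_n}(H_d)$. Now apply Theorem 4.2. ∎

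## 5 Discussion

The orthogonal-family method of [2], [5] and [8] estimates the width of an auxiliary set and then transfers the estimate. Applied to $H_d$, it has four steps, even when the language of variation norms is removed:

1. choose, count and scale an orthogonal or nearly orthogonal family;
2. bound the width of that family;
3. represent its members as limits of combinations of half-spaces, with control of the coefficients;
4. return to $H_d$ through the closed convex balanced hull.

In the present proof, Proposition 3.1 plays the role of step 2. The other three steps are replaced by Lemma 4.1, because the functions being averaged already lie in $H_d$. For the same reason, a badly approximated half-space is obtained without the compactness of $H_d$, which is used in [5].

Avoiding the transfer also helps with the constant. The functions $\sqrt2\cos(2\pi\mathbf v\cdot\mathbf x)$, $\mathbf v\in\{1,\dots,N\}^d$, are orthonormal, and their profiles have total variation at most $4\sqrt2\,dN$. For a subspace of dimension $m\le N^d$, the estimates of [5] therefore lead to the lower bound

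$$\frac{\sqrt{1-m/N^d}}{4\sqrt2\,dN}.$$

For $N=r$ and $m=r^d/2$ this equals $\frac1{8dr}$. The extra factor $2$ in [5] comes from normalizing the cosines by $1/\sqrt2$ instead of $\sqrt2$. For $m=r^d$, the dimension in the middle of (1.1), the expression is below $\frac1{4dr}$ for every $N\ge r$. Theorem 4.2 confirms the whole of (1.1) as stated.

Finally, the order $r^{-1/2}$ in Theorem 4.2 is optimal, as is known from [8]. To see this directly, divide the cube into $r^d$ equal cubic cells and let $X$ consist of the functions constant on each cell. Consider $\vartheta_{\mathbf v,b}$ with $\mathbf v\neq\mathbf 0$. After reflections of the cube we may assume that all $v_i\ge0$. Moving a cell by $\frac1r(1,\dots,1)$ shifts the interval of values of $\mathbf v\cdot\mathbf x$ on it by exactly its own length. So the boundary hyperplane meets the interior of at most one cell in each diagonal chain of cells. There are at most $dr^{d-1}$ chains, since each starts at a face $x_i=0$. Taking the value $\frac12$ on the cut cells and the exact value elsewhere gives a squared error of at most $\frac d{4r}$. Together with the proof of Theorem 4.2, which applies to every integer $r\ge2$, this yields

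$$\frac1{\sqrt{27\,dr}}\ \le\ d_{r^d}(H_d)\ \le\ \frac12\sqrt{\frac dr}\,.$$

These two bounds leave a gap of order $d$, which we have not tried to close.
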